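\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\Fc}{\mathcal F_c(\mathbb R^p)}
\newcommand{\Sp}{\mathbb S^{p-1}}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathrm E}
\newcommand{\I}{\mathrm I}
\newcommand{\lm}{\underline m}
\newcommand{\um}{\overline m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Med}{Med}

\title{Existence and structure of 1-medians for fuzzy data\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

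\begin{document}
\maketitle

\begin{abstract}
The 1-medians of an integrably bounded fuzzy random number are known to be its support medians. In higher dimensions there may be no support median. We extend the characterization to every fuzzy random variable on $\R^p$, with no moment or regularity assumption. A greatest 1-median always exists. The other 1-medians are the fuzzy sets whose support function is a median wherever that of the greatest one is, and agrees with it everywhere else. In particular, a sample of odd size has exactly one 1-median. We also show that 1-medians lie in the convex hull of the data, and we bound their supports under contamination with the optimal order in the dimension and the contamination level.
\end{abstract}

\section{Introduction}

A median of a real random variable splits the probability in two halves, and it also minimizes the expected distance. Both descriptions make sense for fuzzy data. Imposing the first on each value of the support function gives the \emph{support medians} of Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an \cite{GNT}. The second, with the $L^1$ distance $\rho_1$ between support functions, gives the \emph{1-medians} of Sinova et al.\ \cite{Sin}. Completing a result of \cite{Sin}, the main theorem of \cite[Theorem 4.2]{GNT} states that the two notions coincide for integrably bounded fuzzy random variables on the line.

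On $\R^p$ with $p\ge2$, three crisp points may already have no support median \cite[Example 3.3]{GNT}. The minimization then cannot be done one direction and one level at a time. Even the existence of a solution is unclear, since bounds in $\rho_1$ do not control the supports of a minimizing sequence. Moreover, the $L^1$ norm is not strictly convex, so the usual route to uniqueness is closed.

We prove that the following extension of the theorem in \cite{GNT} holds without any assumption. There is a greatest 1-median $G$. A fuzzy set is a 1-median if and only if its support function is a median at every direction and level where that of $G$ is, and equals that of $G$ at all the others. This exceptional set of directions and levels is empty for $p=1$. We determine exactly when it is empty for general $p$, and we show that it comes from corners of the 1-medians.

The closest work on multivariate fuzzy data concerns other estimators. Sinova, Van Aelst and Ter\'an \cite{SVT} treat M-estimators and trimmed means through a Hilbert space embedding. The consistency of maximizers of the fuzzy Tukey depth is studied in \cite{GNT26}, assuming a unique population maximizer. These are the 1-medians for $p=1$, but not in general (Example \ref{triangle}). In approximation theory, Zwick \cite{Zwi} obtained characterization and uniqueness results for the best $L^1$ approximation of a continuous function of one variable by convex functions. Our problem has several variables, an arbitrary distribution of target functions, and a second constraint, monotonicity in the level, along which the data may be discontinuous.

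Section \ref{prelim} fixes the notation and Section \ref{defs} defines the medians. The results are stated and illustrated in Section \ref{main} and proved in Section \ref{proofs}. Section \ref{disc} closes with some open questions.

\section{Preliminaries}\label{prelim}

For $A:\R^p\to[0,1]$, put $A_\alpha=\{A\ge\alpha\}$ if $\alpha\in(0,1]$, and let the \emph{support} $A_0$ be the closure of $\{A>0\}$. By a fuzzy set we mean an element of $\Fc$, the class of those $A$ whose levels $A_\alpha$, $\alpha\in[0,1]$, are non-empty, compact and convex. Sums and scalar multiples are taken level by level. We write $\|A\|=\max_{x\in A_0}\|x\|$, and $\I_K$ for the indicator function of $K$.

\subsection{Support functions and the metric $\rho_1$}

The support function of $A$ is $s_A(u,\alpha)=\max_{x\in A_\alpha}\ip ux$, for $u\in\R^p$ and $\alpha\in[0,1]$. Points of $\T=\Sp\times[0,1]$ are written $z=(u,\alpha)$. Let $\mu$ be the product of the uniform probability $\mathcal V_p$ on the unit sphere $\Sp$ and Lebesgue measure. Then
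\[
\rho_1(A,B)=\int_\T|s_A-s_B|\,d\mu .
\]
Call $f:\R^p\times[0,1]\to\R$ \emph{admissible} if it is sublinear in $u$ and non-increasing in $\alpha$. We need four standard facts; see \cite{Sch} for the convex geometry.

\begin{enumerate}
\item[(S1)] The function $s_A$ is admissible and $\|A\|$-Lipschitz in $u$. In $\alpha$, it is left-continuous on $(0,1]$ and right-continuous at $0$. Hence, given $z\in\T$, any set of full measure contains a sequence with $s_A(z_n)\to s_A(z)$ for all $A$ at once: take $z_n\to z$, with $\alpha_n<\alpha$ if $\alpha>0$.

\item[(S2)] An admissible $f$ describes nested compact convex sets $K_\alpha$. The fuzzy set with levels $A_\alpha=\bigcap_{\beta<\alpha}K_\beta$, $\alpha>0$, satisfies $A_0\subseteq K_0$ and $s_A(u,\alpha)=\inf_{\beta<\alpha}f(u,\beta)$ for $\alpha>0$. In particular, $s_A=f$ almost everywhere (a.e.).

\item[(S3)] For a.e.\ $z$, the function $s_A(\cdot,\alpha)$ is differentiable at $u$. Its gradient $x_A(z)$ is then the only maximizer of $\ip u\cdot$ on $A_\alpha$.

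\item[(S4)] The class $\mathcal F^L=\{A:\|A\|\le L\}$ is $\rho_1$-compact. Indeed, by the Arzel\`a--Ascoli theorem, any sequence in it has a subsequence whose support functions converge at all rational levels. By monotonicity they converge a.e.\ to an admissible function, and (S2) applies.
\end{enumerate}

\subsection{Fuzzy random variables}

A fuzzy random variable is a map $\X$ from a probability space to $\Fc$ whose levels $\X_\alpha$ are random compact sets. Its support function is jointly measurable in $z$ and the outcome \cite{AT}. Throughout, $p\ge1$ and $\X$ are arbitrary unless otherwise stated.

We denote the interval of medians of $s_\X(u,\alpha)$ by
\[
\Med(s_\X(u,\alpha))=[\lm(u,\alpha),\um(u,\alpha)].
\]
Its endpoints are Borel functions, positively homogeneous in $u$ and non-increasing in $\alpha$.

\section{Definition of 1-medians and defect sets}\label{defs}

To avoid moment assumptions we subtract the distance to the origin, as is customary for the spatial median \cite{Kem}. Set
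\[
\phi_z(t)=\E\big[\,|t-s_\X(z)|-|s_\X(z)|\,\big],\qquad \Phi(f)=\int_\T\phi_z(f(z))\,d\mu(z).
\]
The function $\phi_z$ is convex and 1-Lipschitz. Its subdifferential is
\[
\partial\phi_z(t)=\big[\,2\PP(s_\X(z)<t)-1,\ 2\PP(s_\X(z)\le t)-1\,\big],
\]
so its minimizers are the medians of $s_\X(z)$. The functional $\Phi$ is convex and 1-Lipschitz on $L^1(\mu)$.

\begin{definition}
A \emph{1-median} of $\X$ is a minimizer of $\Phi(s_A)$ over $A\in\Fc$. The \emph{defect set} of a fuzzy set $A$ is
\[
Z(A)=\{z\in\T: s_A(z)\notin\Med(s_\X(z))\},
\]
and $A$ is a \emph{support median} if $Z(A)=\emptyset$. The two classes of medians are denoted by $\Med_1(\X)$ and $\Med_s(\X)$.
\end{definition}

If $\E\|\X\|<\infty$, then $\Phi(s_A)$ and $\E[\rho_1(A,\X)]$ differ by a constant, so these are the notions of \cite{Sin,GNT}. In that case the 1-medians are also the maximizers of the depth $D_1(A;\X)=(1+\E[\rho_1(A,\X)])^{-1}$.

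Along the sequence in (S1), bounded convergence gives
\begin{equation}\label{limit}
\phi_{z_n}(s_A(z_n))\to\phi_z(s_A(z)),\qquad \phi_{z_n}(t)\to\phi_z(t)
\end{equation}
for all $A$ and $t$. As in \cite{GNT}, one-sided continuity thus lets us pass from almost every $z$ to every $z$. For instance, \emph{a defect set of measure zero is empty}.

\begin{definition}
A \emph{rank function} for $A$ is a measurable $g:\T\to[-1,1]$ such that $g(z)\in\partial\phi_z(s_A(z))$ a.e.\ and
\begin{equation}\label{rank}
\int g\,s_A\,d\mu=0\le\int g f\,d\mu\quad\text{for every admissible }f.
\end{equation}
\end{definition}

The support medians are precisely the fuzzy sets for which $g=0$ is a rank function.

\section{Main results}\label{main}

Our main result is Theorem \ref{structure}. It rests on an existence theorem and an optimality criterion.

\begin{theorem}\label{exist}
The set $\Med_1(\X)$ is non-empty and $\rho_1$-compact. If $\PP(\|\X\|\le R)\ge(1+\delta)/2$ with $R>0$ and $\delta\in(0,1]$, then every 1-median $A$ satisfies
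\begin{equation}\label{bound}
\|A\|\le R\sqrt{p+(p-1)/\delta}.
\end{equation}
\end{theorem}

\begin{proposition}\label{dual}
A fuzzy set $A$ is a 1-median if and only if it has a rank function $g$. In that case, for every bounded Borel map $V:\R^p\to\R^p$,
\begin{equation}\label{balance}
\int g(z)\,\ip u{V(x_A(z))}\,d\mu(z)=0 .
\end{equation}
\end{proposition}

The first assertion is ordinary convex duality. Identity \eqref{balance} says that the ranks balance over the directions and levels that share a support point. It is analogous to the sweeping conditions of Rochet and Chon\'e \cite{RC} for variational problems over convex functions; see also \cite{CL}.

\begin{theorem}\label{structure}
Let $\X$ be any fuzzy random variable on $\R^p$.
\begin{enumerate}
\item[(a)] If $A,B\in\Med_1(\X)$, $z\in\T$ and $s_A(z)\ne s_B(z)$, then both $s_A(z)$ and $s_B(z)$ are medians of $s_\X(z)$. Hence all 1-medians have the same defect set $Z$.
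\item[(b)] There is $G\in\Med_1(\X)$ such that $A_\alpha\subseteq G_\alpha$ for all $A\in\Med_1(\X)$ and $\alpha\in[0,1]$.
\item[(c)] The 1-medians are given by
\begin{align*}
\Med_1(\X)&=\{A\in\Fc: s_A(z)\in\Med(s_\X(z))\text{ for all }z\notin Z,\ s_A=s_G\text{ on }Z\}\\
&=\{A\in\Fc:\min\{s_G,\lm\}\le s_A\le s_G\text{ on }\T\}.
\end{align*}
\end{enumerate}
\end{theorem}

By (a), any 1-median can replace $G$ in the first description. Thus one solution, certified by a rank function, determines all of them. The theorem also tells us exactly when the conclusion of \cite{GNT} holds.

\begin{corollary}\label{coincide}
The following are equivalent:
\begin{enumerate}
\item[(i)] $\Med_1(\X)=\Med_s(\X)$;
\item[(ii)] $\Med_s(\X)\neq\emptyset$;
\item[(iii)] $\lm(\sum_i u_i,\alpha)\le\sum_i\um(u_i,\alpha)$ for all $\alpha\in[0,1]$ and all finite families $u_i\in\R^p$.
\end{enumerate}
They imply that $G_\alpha=\{x:\ip ux\le\um(u,\alpha)\text{ for all }u\}$ for $\alpha>0$. They always hold if $p=1$.
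\end{corollary}

For $p=1$ we recover \cite[Theorem 4.2]{GNT} without its integrability assumption, and $G$ is the median of Grzegorzewski \cite{Grz}. Part (b) above therefore extends the maximality property in \cite[Proposition 3.2]{GNT} as well. Part (a) immediately yields a uniqueness result, whether or not support medians exist.

\begin{corollary}\label{unique}
If every $s_\X(z)$ has a unique median, then $\X$ has exactly one 1-median. This is the case for the empirical distribution of any sample of odd size.
\end{corollary}

We next locate the defect set. A point $x$ is a \emph{corner} of $A$ if some level $A_\alpha$ with $\alpha>0$ contains $x$ and has two different outer unit normals there.

\begin{theorem}\label{corner}
If $A\in\Med_1(\X)$, then $x_A(z)$ is a corner of $A$ for a.e.\ $z\in Z$. In particular, $\Med_1(\X)=\Med_s(\X)$ as soon as one 1-median has no corners.
\end{theorem}

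Two objections to the coordinate-wise median are recalled in \cite{GNT}: it depends on the axes, and it can leave the convex hull of the data. The set of 1-medians is clearly equivariant under rigid motions. It is free of the second defect too.

\begin{theorem}\label{hull}
Let $C\subseteq\R^p$ be closed and convex. If $\X_0\subseteq C$ almost surely, then $A_0\subseteq C$ for every $A\in\Med_1(\X)$.
\end{theorem}

So the factor in \eqref{bound} can be removed when $\delta=1$. For $\delta\le1/8$, in contrast, \eqref{bound} is optimal up to a factor of $9$.

\begin{proposition}\label{sharp}
Let $p\ge2$ and $0<\delta\le1/8$. There is an $\X$ with $\PP(\|\X\|\le1)=(1+\delta)/2$ all of whose 1-medians satisfy $\|A\|>\frac18\sqrt{(p-1)/\delta}$.
\end{proposition}

\begin{corollary}\label{sample}
The least number of observations in a sample of size $n$ that must be replaced to make the support of some 1-median reach arbitrarily far is $\lceil n/2\rceil$. Moreover, for independent observations distributed as $\X$, almost surely every sequence $A^n$ of sample 1-medians satisfies $\min_{A\in\Med_1(\X)}\rho_1(A^n,A)\to0$.
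\end{corollary}

The same breakdown value is known for Fr\'echet medians in geodesic spaces \cite[Section 3.2]{CCE}. Here that result controls the distance $\rho_1$, which gives no bound on supports.

We end with two examples in which $Z\ne\emptyset$.

\begin{example}\label{triangle}
Let $\Delta$ be the triangle with vertices $v_1=(-1,0)$ and $v_{2},v_3=(1/2,\pm\sqrt3/2)$, and let $\X$ be uniform on the three crisp points $\I_{\{v_i\}}$. We claim that its only 1-median is the inverted triangle
\[
A=\I_{-\tau\Delta},\qquad \tau=\frac12-\frac{3}{2\sqrt{13}} .
\]
Take $u=(\cos\theta,\sin\theta)$ with $|\theta|\le\pi/3$; the other two arcs are symmetric. Then $s_A=\tau\cos\theta$ lies strictly between the extreme projections of the data. The middle projection is $\cos(|\theta|+\pi/3)$, which exceeds $s_A$ exactly when $|\theta|<\theta_0$, where $\sin\theta_0=\sqrt3/4$. So $g=\phi_z'(s_A)$ equals $-1/3$ for $|\theta|<\theta_0$ and $1/3$ for $|\theta|>\theta_0$.

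Since $2\sin\theta_0=\sin(\pi/3)$, the function $g$ is orthogonal on the arc to all linear functions of $u$, including $s_A$. If $f$ is sublinear and $\ell$ is the linear function agreeing with it at $\pm\theta_0$, convexity gives $g(f-\ell)\ge0$ on the arc. Thus $g$ is a rank function, and the claim follows from Proposition \ref{dual} and Corollary \ref{unique}.

There is no support median, so the Tukey depth
\[
\inf_{z\in\T}\min\{\PP(s_\X(z)\le s_U(z)),\PP(s_\X(z)\ge s_U(z))\}
\]
of any $U$ is at most $1/3$. This value is attained by $\I_{\{0\}}$, which is not a 1-median.
\end{example}

\begin{example}
Let $\X$ be uniform on six fuzzy sets, indexed by $i\in\{1,2,3\}$ and $j\in\{1,2\}$. Their levels are $\{v_i\}$ for $\alpha>1/2$, and the centred disc of radius $j$ for $\alpha\le1/2$. Using the rank function $g\,\I_{\{\alpha>1/2\}}$ and Theorem \ref{structure}, we find that $A$ is a 1-median exactly when $A_\alpha=-\tau\Delta$ for $\alpha>1/2$ and $A_\alpha$ lies between the two discs for $\alpha\le1/2$. Hence a non-empty defect set is compatible with infinitely many 1-medians.
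\end{example}

\section{Proofs}\label{proofs}

Adding a small function to $s_A$ usually destroys admissibility. We move the points of $A$ instead.

\begin{lemma}\label{var}
Let $A\in\Fc$ and let $V:\R^p\to\R^p$ be continuous. The function
$f_t(u,\alpha)=\max_{x\in A_\alpha}\ip u{x+tV(x)}$
is admissible. As $t\downarrow0$, the quotients $(f_t-s_A)/t$ are uniformly bounded on $\T$ and converge a.e.\ to $\ip u{V(x_A)}$.
\end{lemma}

\begin{proof}
Admissibility is clear, and the quotients are bounded by $\max_{A_0}\|V\|$. If $x_A(z)$ exists and $x_t$ attains the maximum, then
\[
\ip u{V(x_A(z))}\le\frac{f_t(z)-s_A(z)}t\le\ip u{V(x_t)} .
\]
Every limit point of $x_t$ maximizes $\ip u\cdot$ on $A_\alpha$, so $x_t\to x_A(z)$.
\end{proof}

Existence depends on the next inequality. It says that distant points of a convex set are support points mostly in directions where the support function is large in absolute value.

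\begin{lemma}\label{div}
Let $s:\R^p\to\R$ be sublinear and $0<R<r$. Let $\psi:[0,\infty)\to[0,1]$ be smooth, non-decreasing and zero on $[0,r]$. Then
\[
(r^2-R^2)\int_{\{|s|\le R\}}\psi(\|\nabla s\|)\,|s|\,d\mathcal V_p\le(p-1)R^2\int_{\Sp}\psi(\|\nabla s\|)\,|s|\,d\mathcal V_p .
\]
\end{lemma}

\begin{proof}
For a smooth convex function $h$,
\[
\operatorname{div}\big(\psi(\|\nabla h\|)\nabla h\big)=\psi(\|\nabla h\|)\operatorname{tr}D^2h+\psi'(\|\nabla h\|)\frac{\ip{D^2h\,\nabla h}{\nabla h}}{\|\nabla h\|}\ge0,
\]
the last term being zero where $\|\nabla h\|<r$. Apply this to mollifications of $s$, whose gradients converge to $\nabla s$ boundedly and a.e. We get
\[
\int_{\R^p}\psi(\|\nabla s\|)\ip{\nabla\zeta}{\nabla s}\,dv\le0
\]
for every Lipschitz $\zeta\ge0$ with compact support.

Write $v=\sigma u$ with $\sigma=\|v\|$, and take $\zeta(v)=\eta(\sigma)\theta(s(u))$. Here $\eta,\theta\ge0$ are $C^1$, and $\eta\not\equiv0$ has compact support in $(0,\infty)$. Since $\ip u{\nabla s(u)}=s(u)$,
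\[
\ip{\nabla\zeta}{\nabla s}=\eta'(\sigma)\theta(s(u))s(u)+\frac{\eta(\sigma)}\sigma\theta'(s(u))\big(\|\nabla s(u)\|^2-s(u)^2\big).
\]
Polar coordinates and $\int\eta'\sigma^{p-1}d\sigma=-(p-1)\int\eta\,\sigma^{p-2}d\sigma$ give
\[
\int\psi(\|\nabla s\|)\,\theta'(s)\,(\|\nabla s\|^2-s^2)\,d\mathcal V_p\le(p-1)\int\psi(\|\nabla s\|)\,\theta(s)\,s\,d\mathcal V_p .
\]
Let $\theta(t)=\int_{-\infty}^tk$, with $k$ continuous and compactly supported, and let $k$ decrease pointwise to $|t|\,\I_{[-R,R]}(t)$. In the limit $0\le\theta\le R^2$. As $\|\nabla s\|>r$ wherever $\psi(\|\nabla s\|)>0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
Numbers $R,\delta$ as in the statement always exist. Let $r_0$ be the right-hand side of \eqref{bound}, and let $L\ge r_0$. By (S4), $\Phi$ has a minimizer over $\mathcal F^L$. We show that any such minimizer $A$ lies in $\mathcal F^{r_0}$.

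Otherwise choose $r_0<r<\|A\|$ and $\psi$ as in Lemma \ref{div}, positive on $(r,\infty)$. Put
\[
P=\int_{\{|s_A|\le R\}}\psi(\|x_A\|)|s_A|\,d\mu,\qquad Q=\int_\T\psi(\|x_A\|)|s_A|\,d\mu .
\]
By (S1) the set $\{s_A>r\}$ has positive measure. Since $\|x_A\|\ge s_A$, we have $Q>0$.

Apply Lemma \ref{var} with $V(x)=-\psi(\|x\|)x$. For $t\le1$ we have $\|x+tV(x)\|\le\|x\|$, so $\Phi(f_t)\ge\Phi(s_A)$ by (S2). The derivative of $f_t$ at $0$ is $-\psi(\|x_A\|)s_A$. The slopes of $\phi_z$ lie in $[-1,1]$; they are at least $\delta$ on $(R,\infty)$ and at most $-\delta$ on $(-\infty,-R)$. Hence
\[
0\le\lim_{t\downarrow0}\frac{\Phi(f_t)-\Phi(s_A)}t\le P-\delta(Q-P).
\]
On the other hand, Lemma \ref{div}, integrated over $\alpha$, gives $(r^2-R^2)P\le(p-1)R^2Q$. Together these imply $r^2-R^2\le(p-1)R^2(1+\delta)/\delta$. This means $r\le r_0$, a contradiction.

The minimum over $\mathcal F^L$ is therefore the same for all $L\ge r_0$, and so it is the global minimum. Every 1-median minimizes $\Phi$ over some $\mathcal F^L$ with $L\ge r_0$. Thus $\Med_1(\X)$ is a non-empty closed subset of the compact set $\mathcal F^{r_0}$.
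\end{proof}

\begin{proof}[Proof of Proposition \ref{dual}]
If $g$ is a rank function for $A$, then $\Phi(s_U)-\Phi(s_A)\ge\int g(s_U-s_A)\,d\mu\ge0$ for every $U$.

Conversely, let $A$ be a 1-median. By (S2), $s_A$ minimizes the continuous convex functional $\Phi$ over the convex cone of admissible functions in $L^1(\mu)$. By the subdifferential sum rule \cite[Chapter I]{ET}, $\Phi$ has a subgradient $g\in L^\infty(\mu)$ at $s_A$ with $\int g(f-s_A)\,d\mu\ge0$ for all admissible $f$. The choices $f=0$ and $f=2s_A$ give $\int gs_A\,d\mu=0$, and \eqref{rank} follows. Testing the subgradient inequality at $s_A\pm t\I_H$, for measurable $H\subseteq\T$, and letting $t\downarrow0$ shows that $g(z)\in\partial\phi_z(s_A(z))$ a.e.

For continuous $V$, \eqref{balance} follows from $\int g(f_t-s_A)\,d\mu\ge0$ and Lemma \ref{var}, applied to $V$ and $-V$. It extends to bounded Borel $V$ by approximation in $L^1$ of the law of $x_A$ under $\mu$.
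\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}]
Let $A,B\in\Med_1(\X)$. By convexity, $M=(A+B)/2$ is a 1-median. Let $D=\{s_A\ne s_B\}$, and on $D$ define
\[
\gamma(z)=2\PP(s_\X(z)<s_M(z))-1 .
\]
We use the same notation for all $u\in\R^p$, so the sections $D_\alpha$ are open cones. The aim of Steps 1--4 is to prove that $\gamma=0$ a.e.\ on $D$.

\medskip\noindent\textbf{Step 1.} \emph{For each $\alpha$, $\gamma(\cdot,\alpha)$ is constant on every connected component of $D_\alpha$.}

The function $\phi_z(s_A(z))+\phi_z(s_B(z))-2\phi_z(s_M(z))$ is non-negative and has integral zero. By \eqref{limit} it vanishes everywhere. Hence, for every $z\in D$, $\phi_z$ is affine between $s_A(z)$ and $s_B(z)$. Its slope there is $\gamma(z)$, and
\begin{equation}\label{gap}
\PP\big(s_\X(z)\text{ lies strictly between }s_A(z)\text{ and }s_B(z)\big)=0 .
\end{equation}
Fix $\alpha$. Almost surely the event in \eqref{gap} occurs for no $u\in\mathbb Q^p$ and hence, by continuity, for no $u\in\R^p$. Then $s_\X(\cdot,\alpha)-s_M(\cdot,\alpha)$ has no zero in $D_\alpha$, so its sign is constant on each component. Taking probabilities proves the claim.

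\medskip\noindent\textbf{Step 2.} \emph{$\gamma\ge0$ a.e.\ on $D$.}

Let $O=\{s_A>s_B,\ \gamma<0\}$ and
\[
f=\max\{s_B,\min\{s_A,\lm\}\}.
\]
This function is positively homogeneous in $u$ and non-increasing in $\alpha$. Where $s_A>s_B$, \eqref{gap} shows that $\lm\ge s_A$ if $\gamma<0$, and that $\lm\le s_B$ if $\gamma\ge0$. So $f=s_A$ on $O$ and $f=s_B$ elsewhere.

Fix $\alpha$ and omit it from the functions. By Step 1, the section $O_\alpha$ is a union of components of $D_\alpha$. It is therefore open, with $s_A=s_B$ on its boundary, and $f$ is continuous. Near a point of $O_\alpha$ we have $f=s_A$. At any other point $f$ equals its convex minorant $s_B$. In both cases $2f(u)\le f(u+v)+f(u-v)$ for all sufficiently small $v$. A continuous function with this property is convex: if it exceeded one of its chords, the property would fail at the first point of the segment where the excess is largest.

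Thus $f$ is admissible, and
\[
0\le\Phi(f)-\Phi(s_B)=\int_O\gamma\,(s_A-s_B)\,d\mu .
\]
This forces $\mu(O)=0$. Exchanging $A$ and $B$ completes the step.

\medskip\noindent\textbf{Step 3.} \emph{Up to a null set, $D=\{x_M\in H\}$, where $H$ is the Borel set}
\[
H=\{x\in\R^p:\min\{A(x),B(x)\}<M(x)\}.
\]
If $x_A(z)=x_B(z)$, then $s_A(z)=s_B(z)$. The converse holds a.e., because the gradient of a Lipschitz function vanishes a.e.\ on its zero set; homogeneity transfers this from $\R^p$ to the sphere. So $D=\{x_A\ne x_B\}$ up to a null set.

Take $z$ with $\alpha>0$ at which $x_A$ and $x_B$ exist. Put $x=x_M(z)=(x_A(z)+x_B(z))/2$ and $\beta=M(x)\ge\alpha$. Since $x\in M_\beta$, we can write $x=(a+b)/2$ with $a\in A_\beta$ and $b\in B_\beta$. In any such representation, $a\in A_\alpha$, $b\in B_\alpha$ and $\ip u{a+b}=s_A(z)+s_B(z)$. Therefore $a=x_A(z)$ and $b=x_B(z)$. It follows that $x_A(z)=x_B(z)$ if and only if $x\in A_\beta\cap B_\beta$, that is, $x\notin H$.

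\medskip\noindent\textbf{Step 4.} \emph{$N=\{z\in D:\gamma(z)>0\}$ is a null set.}

A rank function for $M$ equals $\gamma$ a.e.\ on $D$, by \eqref{gap}. Apply \eqref{balance} to $M$ and $V\I_H$. By Steps 2 and 3,
\begin{equation}\label{onN}
\int_N\gamma\,\ip u{V(x_M)}\,d\mu=0
\end{equation}
for every Borel map $V$ that is bounded on $M_0$.

Suppose that $\mu(N)>0$. Take $c\in M_1$ and $V(x)=x-c$. The integrand in \eqref{onN} is $\gamma\,(s_M-\ip uc)\ge0$. Hence $s_M=\ip uc$, and so $x_M=c$, a.e.\ on $N$. As $c\in M_1$ was arbitrary, $M_1=\{c\}$. Consequently $A_1=\{a\}$ and $B_1=\{b\}$, with $c=(a+b)/2$.

For a.e.\ $z\in N$ we now have $s_A(z)=\ip ua$ and $s_B(z)=\ip ub$. In particular $\ip u{a-b}\neq0$, so $u\in D_1$. Also $s_M(u,1)=s_M(z)$ and $s_\X(u,1)\le s_\X(z)$, whence
\[
\gamma(u,1)\ge\gamma(z)>0 .
\]
The set $D_1$ consists of the two open halfspaces $\pm\ip u{a-b}>0$, and $\gamma(\cdot,1)$ is constant on each by Step 1. Since $s_\X(u,1)+s_\X(-u,1)\ge0$, the events $\{s_\X(u,1)<\ip uc\}$ and $\{s_\X(-u,1)<\ip{-u}c\}$ are disjoint. So at most one of the two constants is positive. Therefore $\ip u{a-b}$ has the same strict sign a.e.\ on $N$. This contradicts \eqref{onN} with $V\equiv a-b$.

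\medskip\noindent\textbf{Step 5.} \emph{Conclusion.}

We have shown that $\phi_z(s_A(z))=\phi_z(s_M(z))=\phi_z(s_B(z))$ a.e. By \eqref{limit} this holds for every $z$. A convex function that takes the same value at three different points attains its minimum there. This proves (a).

By Theorem \ref{exist}, some $G$ maximizes $\int s_G\,d\mu$ over $\Med_1(\X)$. For a 1-median $A$, the admissible function $f=\max\{s_A,s_G\}$ satisfies $\Phi(f)=\Phi(s_G)$ by (a). By (S2) and the choice of $G$, we get $\int f\,d\mu\le\int s_G\,d\mu$. So $s_A\le s_G$ a.e., and everywhere by (S1). This proves (b).

By (a) and (b), every 1-median belongs to both sets in (c). Conversely, a member $A$ of either set satisfies $\phi_z(s_A(z))\le\phi_z(s_G(z))$ for all $z$; for the second set, use that $\phi_z$ is non-decreasing on $[\lm(z),\infty)$. Hence $A$ is a 1-median.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coincide}]
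Theorem \ref{exist} gives (i)$\Rightarrow$(ii). A support median minimizes the integrand of $\Phi$ pointwise, so it is a 1-median. Thus (ii) gives $Z=\emptyset$, and (i) follows from Theorem \ref{structure}. The sublinearity of support functions gives (ii)$\Rightarrow$(iii).

Assume (iii), and put $f(u,\alpha)=\inf\{\sum_i\um(u_i,\alpha):\sum_iu_i=u\}$. Then $\lm\le f\le\um$ and $f$ is admissible. The fuzzy set $A$ given by (S2) has a null, hence empty, defect set. This proves (ii). Moreover, $f(\cdot,\alpha)$ is the greatest sublinear minorant of $\um(\cdot,\alpha)$. So $s_G\le f\le s_A\le s_G$ for $\alpha>0$, which yields the formula for $G_\alpha$.

For $p=1$, we have $\um(1,\alpha)=\overline{\med}(\sup\X_\alpha)\ge\underline{\med}(\inf\X_\alpha)=-\um(-1,\alpha)$. Thus $\um(\cdot,\alpha)$ is sublinear and (iii) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{corner}]
On the probability space $(\T,\mu)$, let $\mathbf n(x)$ be the mean of $u$ under a regular conditional law given $x_A=x$. Let $S=\{x:\|\mathbf n(x)\|=1\}$. Then $u=\mathbf n(x_A)$ a.e.\ on $\{x_A\in S\}$. If $x_A(u,\alpha)=x$ and $\alpha>0$, then $u$ is an outer normal of $A_{A(x)}$ at $x$. For $x\notin S$ the conditional law of $u$ is not a point mass, so almost every such $x$ is a corner. It suffices to prove that $\lm\le s_A\le\um$ a.e.\ on $\{x_A\in S\}$.

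Let $g$ be a rank function for $A$ and $\beta\in(0,1)$. With $f_t$ as in Lemma \ref{var}, the function equal to $\max\{s_A,f_t\}$ for $\alpha\le\beta$ and to $s_A$ for $\alpha>\beta$ is admissible. By \eqref{rank},
\[
\int_{\{\alpha\le\beta\}}g\,\max\{0,\ip u{V(x_A)}\}\,d\mu\ge0
\]
for continuous $V$, and by approximation for bounded Borel $V$. Take $V=\mathbf n\,\I_H$ with $H\subseteq S$ Borel. Together with \eqref{balance}, this gives
\[
\int_{\{x_A\in H,\ \alpha\le\beta\}}g\,d\mu\ \ge\ 0\ \ge\int_{\{x_A\in H,\ \alpha>\beta\}}g\,d\mu .
\]
For $H=\{x\in S:\ip{\mathbf n(x)}x<\lm(\mathbf n(x),\beta)\}$, we have $s_A<\lm$, and so $g<0$, a.e.\ on the first domain. That domain is therefore null. Similarly, the second domain is null for $H=\{x\in S:\ip{\mathbf n(x)}x>\um(\mathbf n(x),\beta)\}$. Hence, a.e.\ on $\{x_A\in S\}$,
\[
\lm(u,\beta_2)\le s_A(u,\alpha)\le\um(u,\beta_1)\quad\text{for all rational }0<\beta_1<\alpha<\beta_2<1 .
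\]
The monotone functions $\lm(u,\cdot)$ and $\um(u,\cdot)$ have countably many discontinuities, and the first assertion follows. If $A$ has no corners, then $Z$ is null and hence empty.
\end{proof}

For Theorem \ref{hull} we move convex sets into a halfspace without increasing their distance to the convex subsets of that halfspace. The construction is a weighted monotone regression \cite{RWD} of the support function along parallel lines. The point to be checked is that it preserves sublinearity.

\begin{lemma}\label{retract}
Let $p\ge2$ and $e\in\Sp$. There is an order-preserving map $s\mapsto s^*$ of the class of sublinear functions $\R^p\to\R$ into itself such that $s^*(e)\le0$ and
\[
\int|s^*-h|\,d\mathcal V_p\le\int|s-h|\,d\mathcal V_p\quad\text{for every sublinear }h\text{ with }h(e)\le0 .
\]
\end{lemma}

\begin{proof}
Let $\xi$ have density $w(t)$ proportional to $(1+t^2)^{-(p+1)/2}$. For $a\in\R$, let $\xi_a$ have the law of $\xi$ given $\xi>a$. The function $\Lambda(a)=\E\xi_a$ is an increasing bijection from $\R$ onto $(0,\infty)$.

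\medskip\noindent\textbf{Step 1.} \emph{The function $(b,\sigma)\mapsto\sigma\Lambda(b/\sigma)$, $\sigma>0$, is subadditive, and non-decreasing in $\sigma$.}

Put $q=p/(p-1)$. For $a>0$, the density of $\xi_a/a$ has an increasing ratio to the Pareto density $pt^{-p-1}$ on $(1,\infty)$, whose mean is $q$. So $\Lambda(a)\ge qa$. Also $\Lambda(a)/a\to q$ as $a\to\infty$. From $\int_a^\infty tw(t)\,dt=(1+a^2)w(a)/(p-1)$ we obtain
\[
(1+a^2)\Lambda'=(p-1)\Lambda(\Lambda-a).
\]
Thus $\Lambda'>0$, with limits $0$ at $-\infty$ and $q$ at $+\infty$. Differentiating twice shows that
\[
(1+a^2)\Lambda'''=2(p-1)\Lambda'(\Lambda'-q)\quad\text{wherever }\Lambda''=0 .
\]
So $\Lambda'$ has no local maximum above $q$ and no local minimum below $q$. In view of its limits, $\Lambda'$ is at most $q$ and non-decreasing. Hence $\Lambda$ is convex, which gives the subadditivity, and $\Lambda-a\Lambda'\ge0$, which gives the monotonicity.

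\medskip\noindent\textbf{Step 2.} \emph{A comparison of laws.}

Let $a_1,a_2\in\R$, $\sigma_1,\sigma_2>0$ and $0<\sigma_0\le\sigma_1+\sigma_2$. Choose $a_0$ with $\sigma_0\Lambda(a_0)=\sigma_1\Lambda(a_1)+\sigma_2\Lambda(a_2)$. For $i=0,1,2$, let $b_i$ be the continuous decreasing function on $(0,1]$ that has the law of $\sigma_i\xi_{a_i}$ under Lebesgue measure. Then $\int_0^vb_i=v\sigma_i\Lambda(b_i(v)/\sigma_i)$. With $b=b_1+b_2$, Step 1 gives
\[
F(v):=\int_0^v(b-b_0)\ \ge\ v\sigma_0\big[\Lambda(b(v)/\sigma_0)-\Lambda(b_0(v)/\sigma_0)\big].
\]
So $F'<0$ wherever $F<0$. As $F(1)=0$, it follows that $F\ge0$. These two properties are the Hardy--Littlewood--P\'olya criterion for the convex order \cite[Section 3.A]{SS}. Therefore
\begin{equation}\label{cx}
\int_0^1\chi(b(v))\,dv\ge\E\chi(\sigma_0\xi_{a_0})\quad\text{for every convex Lipschitz }\chi .
\end{equation}

\medskip\noindent\textbf{Step 3.} \emph{Construction.}

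If $s(e)\le0$, put $s^*=s$. Otherwise, for $y\perp e$ and $t\in\R$, put
\begin{equation}\label{star}
c(y)=\inf_{a\in\R}\E\,s(y+\|y\|\xi_ae),\qquad s^*(y+te)=\max\Big\{\inf_{t'\le t}s(y+t'e),\ c(y)\Big\}.
\end{equation}
A subgradient $x$ of $s$ at $e$ has $\ip xe>0$, so $c(y)\ge\ip xy$. Thus $c$ is finite, and it is positively homogeneous with $c(0)=0$. Let $y=y_1+y_2$ with $y_i\perp e$ and $\sigma_i=\|y_i\|>0$. For any $a_1,a_2$,
\[
\sum_{i=1}^2\E\,s(y_i+\sigma_i\xi_{a_i}e)\ge\int_0^1s(y+b(v)e)\,dv\ge c(y).
\]
The last step is \eqref{cx} with $\sigma_0=\|y\|$ if $y\ne0$. If $y=0$, it follows from Jensen's inequality and $\int b>0$. So $c$ is sublinear.

The other term of the maximum in \eqref{star} is convex and positively homogeneous, with values in $[-\infty,\infty)$. Hence $s^*$ is finite and sublinear, and $s^*(e)=0$. When $s(e)\le0$, the function $s(y+te)$ is non-increasing in $t$, so \eqref{star} also returns $s^*=s$ for $y\neq0$. Since \eqref{star} is monotone in $s$, the map preserves order for $y\ne0$, and everywhere by continuity.

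\medskip\noindent\textbf{Step 4.} \emph{The inequality.}

We may assume $s(e)>0$. Substitute $u=(y+te)/\sqrt{1+t^2}$, with $y$ a unit vector orthogonal to $e$. Up to a constant factor, the integral over $\Sp$ of a positively homogeneous function becomes the average over $y$ of its expectation at $y+\xi e$. It suffices to prove the inequality for each such $y$.

Put $\chi(t)=s(y+te)$, $c=c(y)$ and $J(a)=\int_a^\infty(\chi-c)w\,dt$. Then $J\ge0$. The convex function $\chi$ tends to $\infty$ as $t\to\infty$. So the infimum defining $c$ is attained in $[-\infty,\infty)$, and $J$ vanishes there. Consequently $\{\chi\le c\}$ is a non-empty interval, with endpoints $-\infty\le t_0\le t_1<\infty$. The function $J$ decreases up to $t_0$, is non-decreasing from $t_0$ to $t_1$, and is positive afterwards. Hence $J(t_0)=0$.

By convexity, $s^*(y+te)$ equals $\chi(t)$ for $t<t_0$ and $c$ for $t>t_0$. The function $k(t)=h(y+te)$ is non-increasing. Choose $a\in[t_0,\infty]$ with $k\ge c$ on $(t_0,a)$ and $k\le c$ on $(a,\infty)$. Then
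\[
\int_{t_0}^\infty(|\chi-k|-|c-k|)\,w\,dt\ge-\int_{t_0}^a(\chi-c)\,w\,dt+\int_a^\infty(\chi-c)\,w\,dt=2J(a)\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{hull}]
By separation and translation, we may assume that $C=\{x:\ip ex\le0\}$ with $e\in\Sp$. Then all medians of $s_\X(e,0)$ are at most $0$. For $p=1$, Corollary \ref{coincide} finishes the proof.

For $p\ge2$, apply Lemma \ref{retract} to each level of a 1-median $A$. The resulting function is admissible. By (S2) it defines a fuzzy set $B$ with $B_0\subseteq C$ and $\rho_1(B,\X)\le\rho_1(A,\X)$ almost surely. By Fubini's theorem $\Phi(s_B)\le\Phi(s_A)$, so $B$ is a 1-median. By Theorem \ref{structure}(a), $s_A(e,0)$ either equals $s_B(e,0)$ or is a median of $s_\X(e,0)$. In both cases $s_A(e,0)\le0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $e$ be the first basis vector, $\ell=\frac18\sqrt{(p-1)/\delta}$ and $\kappa=\int|u_1|\,d\mathcal V_p$. Fix $L>\max\{1,\ell/(\delta^2\kappa)\}$. Let $\X$ be the indicator of $\{0\}$, of the unit ball, or of $\{Le\}$, with probabilities $(1+\delta)/4$, $(1+\delta)/4$ and $(1-\delta)/2$. Suppose that $\|A\|\le\ell$. We show that $t\mapsto\Phi(s_A+tu_1)$ has negative right derivative at $0$, so that $A$ is not a 1-median.

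The density of $u_1$ is proportional to $(1-t^2)^{(p-3)/2}$. Hence
\[
\int_{\{2\ell|u_1|<1\}}|u_1|\,d\mathcal V_p=\kappa\Big[1-\Big(1-\frac{16\delta}{p-1}\Big)_+^{(p-1)/2}\Big]\ge\kappa(1-e^{-8\delta})\ge4\delta\kappa .
\]
Fix $\alpha$. For $j\in\{0,1\}$, let $d_j(u)\le|u_1|$ be the right derivative of $|s_A(u,\alpha)+tu_1-j|$ at $0$. Let $u'=u-2u_1e$. If $2\ell|u_1|<1$, then $s_A(u,\alpha)$ and $s_A(u',\alpha)$ differ by less than $1$. They lie strictly on the same side of at least one $j$, and for that $j$ we have $d_j(u)+d_j(u')=0$. Therefore $\int(d_0+d_1)\,d\mathcal V_p\le2\kappa-4\delta\kappa$.

The right derivative of $|s_A+tu_1-Lu_1|$ at $0$ is $-|u_1|$ if $|u_1|>\ell/L$. So it is always at most $-|u_1|+2\ell/L$. Altogether, the derivative of $\Phi$ is at most
\[
\frac{1+\delta}4(2\kappa-4\delta\kappa)-\frac{1-\delta}2\kappa+\frac\ell L=-\delta^2\kappa+\frac\ell L<0.\qedhere
\]
\end{proof}

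\begin{proof}[Proof of Corollary \ref{sample}]
If fewer than $n/2$ observations are replaced, \eqref{bound} applies with $\delta=1/n$ and any $R>0$ bounding the norms of the original data. If at least $n/2$ of them are replaced by one fuzzy set $U$, then $U$ is a 1-median by the triangle inequality.

For the second assertion, choose $R>0$ with $\PP(\|\X\|\le R)>3/4$. By the strong law of large numbers and \eqref{bound}, there is a fixed $L$ such that $\mathcal F^L$ contains $\Med_1(\X)$ and, almost surely for large $n$, all sample 1-medians. The empirical versions of $\Phi$ are 1-Lipschitz. Almost surely they converge to $\Phi$ on a countable dense subset of the compact set $\mathcal F^L$, and hence uniformly on $\mathcal F^L$. So every limit point of $A^n$ is a 1-median of $\X$.
\end{proof}

\section{Discussion}\label{disc}

In any dimension, a 1-median can be modified only where its support function is a median, and only within the interval of medians. What is special about the line is that the defect set is empty. In higher dimensions convexity can force a non-empty defect set, but it creates no further source of non-uniqueness. The greatest 1-median is thus a canonical extension of Grzegorzewski's median: it is defined for every distribution, lies in the convex hull of the data, and keeps a bounded support when less than half of a sample is corrupted.

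We have no closed formula for $G$ when support medians do not exist, and an algorithm with error bounds would be useful. The best constant in \eqref{bound} also remains to be found. Finally, Theorem \ref{hull} concerns supports, and we do not know whether its analogue holds separately at each level.

\begin{thebibliography}{99}

\bibitem{AT} Alonso de la Fuente, M. \& Ter\'an, P. (2021). Joint measurability of mappings induced by a fuzzy random variable. Fuzzy Sets and Systems 424, 92--104.

\bibitem{CCE} Carlier, G., Chenchene, E. \& Eichinger, K. (2023). Wasserstein medians: robustness, PDE characterization and numerics. arXiv:2307.01765.

\bibitem{CL} Carlier, G. \& Lachand-Robert, T. (2008). Representation of the polar cone of convex functions and applications. Journal of Convex Analysis 15(3), 535--546.

\bibitem{ET} Ekeland, I. \& Temam, R. (1976). Convex Analysis and Variational Problems. North-Holland, Amsterdam.

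\bibitem{GNT} Gonz\'alez-De La Fuente, L., Nieto-Reyes, A. \& Ter\'an, P. (2023). Statistical depth and support medians for fuzzy data. arXiv:2310.13478.

\bibitem{GNT26} Gonz\'alez-De La Fuente, L., Nieto-Reyes, A. \& Ter\'an, P. (2026). On the continuity of the Tukey depth function for fuzzy data. arXiv:2609.18322.

\bibitem{Grz} Grzegorzewski, P. (1998). Statistical inference about the median from vague data. Control and Cybernetics 27(3), 447--464.

\bibitem{Kem} Kemperman, J.H.B. (1987). The median of a finite measure on a Banach space. In: Y. Dodge (ed.), Statistical Data Analysis Based on the $L_1$-Norm and Related Methods, 217--230. North-Holland, Amsterdam.

\bibitem{RWD} Robertson, T., Wright, F.T. \& Dykstra, R.L. (1988). Order Restricted Statistical Inference. Wiley, Chichester.

\bibitem{RC} Rochet, J.-C. \& Chon\'e, P. (1998). Ironing, sweeping, and multidimensional screening. Econometrica 66(4), 783--826.

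\bibitem{Sch} Schneider, R. (2014). Convex Bodies: The Brunn--Minkowski Theory, 2nd edition. Cambridge University Press.

\bibitem{SS} Shaked, M. \& Shanthikumar, J.G. (2007). Stochastic Orders. Springer, New York.

\bibitem{Sin} Sinova, B., Gil, M.\'A., Colubi, A. \& Van Aelst, S. (2012). The median of a random fuzzy number. The 1-norm distance approach. Fuzzy Sets and Systems 200, 99--115.

\bibitem{SVT} Sinova, B., Van Aelst, S. \& Ter\'an, P. (2021). M-estimators and trimmed means: from Hilbert-valued to fuzzy set-valued data. Advances in Data Analysis and Classification 15, 267--288.

\bibitem{Zwi} Zwick, D. (1988). Characterizing shape preserving $L_1$-approximation. Proceedings of the American Mathematical Society 103, 1139--1146.

\end{thebibliography}
\end{document}
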